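# The Complexity of Pseudospectral Bose-Einstein Condensate Problems Without Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Jiang, Liu and Wen proved that the quadratic-quartic problem on the sphere arising from Bose-Einstein condensates is NP-hard when its matrix is arbitrary. We consider a non-rotating condensate, where the discretization fixes the kinetic matrix and the only data are the potential and the repulsion strength. With second-order finite differences this problem is solvable in polynomial time. We show that with the Fourier or sine pseudospectral method it is NP-hard for real wave functions already in one dimension. With $n$ grid points and $B\geqslant\log_2 n$ bits of data and accuracy, we solve this one-dimensional problem in time $n^{O(B^2)}$. Under the exponential time hypothesis, the exponent 2 cannot be lowered. In two and three dimensions the problem is strongly NP-hard, for both real and complex wave functions.

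**Keywords** Polynomial Optimization Over a Sphere, Bose-Einstein Condensates, Pseudospectral Methods, NP-hardness, Exponential Time Hypothesis

**MSC(2010)** 65N35, 68Q17, 90C22, 90C26

## 1 Introduction

This paper concerns the problem

$$f_{\min}:=\min_{x}\ f(x):=\frac12x^*(K+\mathrm{Diag}(v))x+\frac\beta2\sum_j|x_j|^4\quad\text{s. t.}\quad\|x\|=1, \tag{1.1}$$

where $K$ discretizes the negative Laplacian, $v\geqslant0$ represents a trapping potential and $\beta>0$. Its minimizers are the discrete ground states of a non-rotating Bose-Einstein condensate (BEC). The vector $x$ is real except where we explicitly allow complex entries. The usual choices of $K$ come from finite differences and from the Fourier and sine pseudospectral methods [1, 2].

The continuous problem is convex in the density [3], and second-order finite differences preserve this structure. Hence globally optimal methods are available for such discretizations; see, for example, [4, 5]. Pseudospectral matrices have off-diagonal entries of both signs, and the convexity argument does not apply to them. Error estimates for a fixed potential are proved in [6]. It is pointed out in [7] that general discretizations need not preserve uniqueness of the ground state. Recently, Lin and Ruan [8] kept convexity in a Fourier method by discretizing a regularized energy of the density.

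Hu, Jiang, Liu and Wen [1, Theorem 3.2] proved NP-hardness when an arbitrary symmetric matrix is allowed in the quadratic term. They also proposed a quadratic semidefinite programming (SDP) relaxation. The landscape for general matrices is studied in [9]. The hard instances of [1] use the all-ones matrix plus a diagonal matrix, rather than a discretized Laplacian. They encode the partition problem, which has a pseudo-polynomial algorithm. This leaves open whether (1.1) itself is ever hard, and we know of no earlier hardness result for it.

The first part of this paper treats the two pseudospectral discretizations in one dimension, with real $x$. We prove that (1.1) is NP-hard, and we determine how far this statement can be strengthened. For $n\leqslant 2^B$ grid points, $B$-bit integer data and error $2^{-B}$, we give an algorithm with running time $n^{O(B^2)}$. Under the exponential time hypothesis (ETH) [10], time $n^{O(B^{2-\gamma})}$ is impossible for every $\gamma>0$. Thus ETH excludes a pseudo-polynomial algorithm, although polynomially bounded instances can be solved to inverse-polynomial accuracy in quasi-polynomial time. The second part shows that in dimensions two and three even polynomially bounded instances are NP-hard, for real or complex $x$.

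The difficulty in one dimension is that the data control only $n$ amplitudes, while all pairs of grid points interact through a fixed kernel. We use an exact identity for barycentric weights to build blocks of grid points whose signs are locked together. Small changes of the amplitudes then prescribe the interactions between the blocks.

Several ingredients are borrowed. Fixing amplitudes by completing a square is the idea of [1]. Representing one binary variable by a locked group of spins is standard, as in [11]. Barycentric weights are reviewed in [12]. The use of moments on nested intervals comes from the fast multipole method [13], and our algorithm combines it with the trimming of dynamic programs [14].

**Notations.** A *measure* is a finite real combination $\mu=\sum_j\mu_j\delta_{s_j}$ of point masses on $\mathbb R$, and $\|\mu\|_1=\sum_j|\mu_j|$. It has *order* $k$ if it annihilates all polynomials of degree less than $k$. For measures $\mu,\nu$ with disjoint supports, and for signs $z_j=\pm1$, we put

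$$\mathcal I(\mu,\nu)=\iint\frac{d\mu(s)\,d\nu(t)}{(s-t)^2},\qquad Q_\mu(z)=\sum_{j\ne k}\frac{z_jz_k\mu_j\mu_k}{(s_j-s_k)^2}.$$

The measure with weights $z_j\mu_j$ is written $z\mu$. Absolute values and squares of vectors are taken entrywise.

Section 2 describes the matrices and reduces a sign problem to (1.1). Section 3 contains the lower and upper bounds in one dimension. Dimensions two and three are treated in Section 4.

## 2 The Pseudospectral BEC Problem

We take mesh size one, since another mesh size only rescales $v$, $\beta$ and $f$. Let $n\geqslant2$ be the number of grid points in each direction. An *instance of precision $B$* has $n\leqslant2^B$ and integer data $0\leqslant v_j\leqslant2^B$, $1\leqslant\beta\leqslant2^B$, with $B$ written in unary. *Solving* it means computing $f_{\min}$ within $2^{-B}$.

### 2.1 The Kinetic Matrices

In one dimension, the *Fourier matrix* is defined for even $n$. It has eigenvectors $(e^{2\pi \mathrm i lj/n})_{j=1}^n$ and eigenvalues $(2\pi l/n)^2$ for $-n/2\leqslant l<n/2$. The *sine matrix* has eigenvectors $(\sin\frac{\pi lj}{n+1})_{j=1}^n$ and eigenvalues $(\frac{\pi l}{n+1})^2$ for $1\leqslant l\leqslant n$. In dimension $d\leqslant3$ one takes the Kronecker sum of $d$ copies. In all cases $0\preceq K\preceq30I$.

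Both one-dimensional matrices are squared Cauchy matrices off the diagonal, up to scaling. Define, respectively,

$$t(y)=-\frac n\pi\cot\frac{\pi(y-1/2)}n,\qquad t(y)=-\frac{n+1}\pi\cos\frac{\pi y}{n+1}.$$

For a free scale $\sigma>0$, let $t_j=\sigma t(j)$ and $\omega_j=\sqrt2\,\sigma t'(j)$. We call $t_1<\cdots<t_n$ the *nodes*.

**Lemma 2.1.** *For $j\neq k$,*

$$K_{jk}=(-1)^{j+k}\frac{\omega_j\omega_k}{(t_j-t_k)^2},\qquad n^{-4}\leqslant|K_{jk}|\leqslant\pi^2. \tag{2.1}$$

*(a) If $\sigma=1$, then $|t_j|\leqslant n^2$, $t_{j+1}-t_j\geqslant1/n$ and $\omega_j\leqslant2n^2$.*

*(b) Let $L$ be a positive integer, $n\geqslant8L$ and $\sigma=1/(2L)$. Every closed unit interval in $[0,n/(8L)]$ contains $L$ consecutive nodes. They are at least $1/(4L)$ apart and satisfy $1/(4L)\leqslant\omega_j\leqslant2/L$.*

*Proof.* The entries are classical (see [15]), and we recall their derivation. On $[-\pi,\pi]$ we have $\theta^2=\pi^2/3+\sum_{p\neq0}2(-1)^pp^{-2}e^{\mathrm ip\theta}$. Summing the coefficients over $p\equiv j-k \pmod n$ gives the Fourier entry

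$$\frac{2\pi^2(-1)^{j+k}}{n^2\sin^2(\pi(j-k)/n)}.$$

The sine matrix is the restriction of the Fourier matrix of order $2(n+1)$ to odd vectors. With $\theta_j=\pi j/(n+1)$, its entry is therefore

$$\frac{\pi^2(-1)^{j+k}}{2(n+1)^2}\left(\sin^{-2}\frac{\theta_j-\theta_k}2-\sin^{-2}\frac{\theta_j+\theta_k}2\right)=\frac{2\pi^2(-1)^{j+k}\sin\theta_j\sin\theta_k}{(n+1)^2(\cos\theta_j-\cos\theta_k)^2}.$$

Both expressions agree with (2.1).

On $[1,n]$ we have $1\leqslant t'\leqslant n^2$ in the Fourier case and $1/n\leqslant t'\leqslant1$ in the sine case. Together with the explicit formulas and $\|K\|\leqslant\pi^2$, this gives (a) and the bounds in (2.1). For $n\geqslant8$, the range of $t$ on $[1,n]$ contains $[0,n/4]$, and $1/2\leqslant t'\leqslant2$ wherever $0\leqslant t\leqslant n/4$. This gives (b). □

### 2.2 Prescribing the Amplitudes

For $y\geqslant0$, let $e(y)=\min\{x^*Kx:|x|=y\}$. The next lemma holds for real and for complex $x$, in dimension $d\leqslant3$.

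**Lemma 2.2.** *Let $\alpha\geqslant0$ be a unit vector and $\beta\geqslant n^d$ an integer. Choose integers $v_j\in[0,2\beta]$ with $|v_j-2\beta(1-\alpha_j^2)|\leqslant1$. Put $g_j=1-v_j/(2\beta)$ and $c_0=2\beta-\beta\|g\|^2$. Then*

$$|2f_{\min}-c_0-e(\alpha)|\leqslant150\,(n^d/\beta)^{1/4}.$$

*Proof.* On the sphere,

$$2f(x)-c_0=x^*Kx+\beta\big\||x|^2-g\big\|^2.$$

Since $\|\alpha^2-g\|^2\leqslant n^d/(4\beta^2)$, we obtain $2f_{\min}-c_0\leqslant e(\alpha)+n^d/(4\beta)\leqslant5.5^2$. This proves the upper estimate, and shows that a minimizer satisfies $\||x|^2-\alpha^2\|\leqslant6/\sqrt\beta$. Hence

$$\big\||x|-\alpha\big\|^2\leqslant\sum_j\big||x_j|^2-\alpha_j^2\big|\leqslant6\sqrt{n^d/\beta}.$$

Replacing the amplitudes of $x$ by $\alpha$ changes $x^*Kx$ by at most $60\||x|-\alpha\|$. The lower estimate follows. □

The relaxation of [1] minimizes $\frac12\langle K+\mathrm{Diag}(v),X\rangle+\frac\beta2\sum_jX_{jj}^2$ over $X\succeq0$ with $\mathrm{tr}(X)=1$. For second-order finite differences, $K_{jk}\leqslant0$ when $j\ne k$. Then $x_j=\sqrt{X_{jj}}$ is at least as good as $X$. So the relaxation is exact, and the ellipsoid method solves (1.1) in time polynomial in $n$ and $B$. Exactness fails for a small pseudospectral instance.

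**Example 2.3.** Take the Fourier matrix with $n=6$ and $\alpha=(0,1,0,1,0,1)^\top/\sqrt3$. Any two even sites have the entry $\kappa=2\pi^2/27$, so $e(\alpha)=K_{11}-2\kappa/3$ for real $x$. Let $X$ be supported on these sites, with diagonal entries $1/3$ and other entries $-1/6$. It is feasible and $\langle K,X\rangle=K_{11}-\kappa$. With the data of Lemma 2.2, the relaxation lies at least $\pi^2/81-o(1)$ below $f_{\min}$ as $\beta\to\infty$.

## 3 The One-Dimensional Problem

We shall encode the integer

$$\mathrm{OPT}=\min_{\zeta\in\{\pm1\}^m}\Big\|\sum_{a=1}^m\zeta_ac_a\Big\|^2,\qquad c_a\in\mathbb Z^r,\quad\|c_a\|_\infty\leqslant2^r,\quad m\geqslant2. \tag{3.1}$$

For the sharp lower bound, the precision must be not much larger than $r$, even when $m$ is about $r^2$.

### 3.1 Measures With Prescribed Interactions

We begin with two standard estimates.

**Lemma 3.1.** *Let $\mu$ be a measure on an interval $J$ of length $\Delta$.*

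*(a) Suppose that $Y\subset J$ consists of $k$ points at least $\Delta/\lambda$ apart, where $\lambda\geqslant k$. There is a measure $\tilde\mu$ on $Y$ such that $\tilde\mu-\mu$ has order $k$ and $\|\tilde\mu\|_1\leqslant\lambda^k\|\mu\|_1$.*

*(b) If $\mu$ has order $k$ and $\nu$ is supported at distance at least $D\geqslant1$ from $J$, then $|\mathcal I(\mu,\nu)|\leqslant(2\Delta/D)^k\|\mu\|_1\|\nu\|_1$.*

*Proof.* For (a), take as weights the $\mu$-integrals of the Lagrange basis polynomials of $Y$. Each of these polynomials is bounded by $\lambda^{k-1}$ on $J$. For (b), the Taylor remainder of order $k$ of $s\mapsto(s-t)^{-2}$ on $J$ is at most $(k+1)\Delta^kD^{-k-2}$. □

The next lemma prescribes the interactions among several groups without changing their low moments.

**Lemma 3.2.** *Let $F\geqslant2$, $k\geqslant F^2r$, $\lambda\geqslant4k$ and $M,\Delta\geqslant1$. Let $Y_1,\dots,Y_F$ be sets of $4k$ points each, lying in disjoint subintervals of an interval of length $\Delta$. Suppose that all these points are at least $\Delta/\lambda$ apart. For $1\leqslant i\leqslant r$, let $b_{u,i}$ be a measure on $Y_u$ with $\|b_{u,i}\|_1\leqslant M$.*

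*For every $\epsilon\in(0,1)$ there are measures $\nu_{u,i}$ on $Y_u$ such that $\nu_{u,i}-b_{u,i}$ has order $k$ and*

$$\|\nu_{u,i}\|_1\leqslant M^2\Delta^2\lambda^{12k},\qquad|\mathcal I(\nu_{u,i},\nu_{u',i'})-\delta_{ii'}|\leqslant\epsilon\quad(u\ne u').$$

*For rational data, rational such measures can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* Put $N=4k$. For two different sets $Y_{u'}=\{s_i\}$ and $Y_u=\{s'_j\}$, let $C_{ij}=(s_i-s_j')^{-1}$ and $T_{ij}=C_{ij}^2$. Borchardt's identity [16] states that $\det T=\det C\cdot\operatorname{per}C$. It also applies to the submatrices $T^{ij},C^{ij}$ obtained by deleting row $i$ and column $j$.

All entries of $C$ have the same sign. Thus $T$ is invertible and $|\operatorname{per}C|\geqslant|C_{ij}||\operatorname{per}C^{ij}|$. By Cramer's rule and Cauchy's determinant formula,

$$|(T^{-1})_{ji}|\leqslant\frac{\prod_p|s_i-s'_p|\prod_p|s_p-s'_j|}{\prod_{p\ne i}|s_i-s_p|\prod_{p\ne j}|s'_j-s'_p|}\leqslant\Delta^2\lambda^{2N-2}. \tag{3.2}$$

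We go through the triples $(u,u',i)$ with $u<u'$ and choose measures $\phi=\phi_{uu'i}$ on $Y_u$ and $\psi=\psi_{uu'i}$ on $Y_{u'}$ with $\mathcal I(\phi,\psi)=1$. Each of the two must have order $k$. Each must also have zero interaction with every $b$, and every previously chosen $\phi$ or $\psi$, that lies on a set other than its own. These are fewer than $k+F^2r\leqslant N/2$ homogeneous linear conditions on each of the two.

Identify measures with their weight vectors, so that $\mathcal I(\phi,\psi)=\psi^\top T\phi$. By counting dimensions, there is a vector $\phi$ with $\|\phi\|_\infty=1$ such that $\phi$ satisfies the first set of conditions and $T\phi$ satisfies the second. Take $\psi=T\phi/\|T\phi\|^2$. Then $\|\phi\|_1\leqslant N$, and (3.2) gives $\|\psi\|_1\leqslant\sqrt N\|T^{-1}\|\leqslant\Delta^2\lambda^{2N}$.

Now set

$$\nu_{u,i}=b_{u,i}+\sum_{u'>u}\phi_{uu'i}+\sum_{u'<u}\sum_{i'=1}^r\big(\delta_{ii'}-\mathcal I(b_{u',i'},b_{u,i})\big)\psi_{u'ui'}.$$

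Between different sets, the only nonzero interactions are those between two $b$'s and those within a chosen pair. Hence $\mathcal I(\nu_{u,i},\nu_{u',i'})=\delta_{ii'}$ for $u\neq u'$. Moreover,

$$\|\nu_{u,i}\|_1\leqslant M+FN+2FrM^2\lambda^2\cdot\Delta^2\lambda^{2N}\leqslant M^2\Delta^2\lambda^{8k+3}.$$

To bound the bit lengths, round each pair to $P$ binary places as soon as it is chosen, and project each member orthogonally back onto the fixed rational space of measures of order $k$ on its set. Impose later conditions with respect to these rounded measures. Every linear system then has size polynomial in $P$ and the input length, and the preceding norm bounds do not depend on which conditions are imposed. Each required interaction is off by at most $2^{-P}(M\Delta\lambda^N)^{O(1)}$, so a polynomial value of $P$ suffices. □

Applying this lemma once with $F=m$ would cost too much precision. Instead we apply it on a tree of fixed depth $H\geqslant1$. The constants below are chosen for easy verification. Put

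$$F=\lceil m^{1/H}\rceil,\qquad k_l=1000^{2l}F^2r,\qquad L=k_{H+1},\qquad q=4mL,$$

$$\Lambda_l=q^{1000^{H+1-l}},\qquad G_l=\Lambda_l^{k_l}\quad(1\leqslant l\leqslant H+1),\qquad G=G_{H+1}=q^L.$$

Then $\Lambda_{l-1}=\Lambda_l^{1000}$ and $G_l=G_{l-1}^{1000}$. Define lengths by $\Delta_H=1$ and $\Delta_{l-1}=\Lambda_l\Delta_l$, so that $\Delta_0\leqslant\Lambda_1^2\leqslant G_1$. We use the grid with

$$n=8L\Delta_0\leqslant G,\qquad\sigma=1/(2L).$$

For fixed $H$ we have $n=(mr)^{O(1)}$ and $\log G=O(m^{2/H}r\log(mr))$.

**Proposition 3.3.** *There are unit intervals $J_1,\dots,J_m\subset[0,\Delta_0]$ at mutual distance at least $2q^{999}$, blocks $Y_a\subset J_a$ of $L$ consecutive nodes, and measures $p_a$ on $Y_a$ such that*

$$\|p_a\|_1\leqslant G^2,\qquad|\mathcal I(p_a,p_b)-c_a^\top c_b|\leqslant q^{-2}\quad(a\ne b).$$

*For fixed $H$, the weights can be computed to $P$ binary places in time polynomial in $m$, $r$ and $P$.*

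*Proof.* The interval of level 0 is $[0,\Delta_0]$. An interval of level $l-1$ with left endpoint $s$ has $F$ children of length $\Delta_l$, with left endpoints $s+u\Delta_{l-1}/F$ for $0\leqslant u<F$. Since $q\geqslant4F$, distinct intervals of level $l$ are at distance at least $D_l=2\Delta_{l-1}/q$. Note that $2\Delta_l/D_l\leqslant\Lambda_l^{-1/2}$ and $D_H=2q^{999}$.

Let $2\leqslant l\leqslant H+1$. Suppose that $\mu,\tilde\mu$ lie on one interval of level $l-1$ and $\nu,\tilde\nu$ on another. Suppose also that both differences have order $k_l$ and that all four norms are at most $G_l^{32}$. Two applications of Lemma 3.1(b) give

$$|\mathcal I(\tilde\mu,\tilde\nu)-\mathcal I(\mu,\nu)|\leqslant4G_l^{64}\Lambda_{l-1}^{-k_l/2}=4G_l^{-436}\leqslant G_l^{-1}. \tag{3.3}$$

We assign to each interval $J$ of level $l\geqslant1$ measures $\nu_{J,1},\dots,\nu_{J,r}$ of norm at most $G_l^{32}$. The root receives zero measures. Given a parent of level $l-1$, choose $4k_l$ points with spacing $\Delta_l/(4k_l)$ in each child, and set $\lambda=\Lambda_l^2$. By Lemma 3.1(a), each measure of the parent can be moved to $k_l$ points of each child, preserving the moments of degree less than $k_l$. The resulting norm is at most $G_l^3$.

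Apply Lemma 3.2 to these measures with $\epsilon=1/G_1$. The new norms are at most $G_l^6\Delta_0^2G_l^{24}\leqslant G_l^{32}$, as required. Siblings now have the desired interactions within $1/G_1$, and (3.3) controls the change at each later level. Thus distinct intervals $J,J'$ of level $H$ satisfy

$$|\mathcal I(\nu_{J,i},\nu_{J',i'})-\delta_{ii'}|\leqslant2/G_1.$$

Choose $m$ of these $F^H$ intervals and put $\nu_a=\sum_i(c_a)_i\nu_{J_a,i}$. Since $\|c_a\|_1\leqslant4^r$, we have $\|\nu_a\|_1\leqslant G$ and

$$|\mathcal I(\nu_a,\nu_b)-c_a^\top c_b|\leqslant2\cdot16^r/G_1\leqslant q^{-3}.$$

Lemma 2.1(b) provides $L$ consecutive nodes in $J_a$, at least $1/q$ apart. Move $\nu_a$ to them by Lemma 3.1(a) with $\lambda=q$, and call the result $p_a$. Then $\|p_a\|_1\leqslant G^2$, and (3.3) with $l=H+1$ gives the claimed interactions.

There are constantly many levels, so the rational measures $\nu_a$ are computed in polynomial time. The last step evaluates explicit Lagrange formulas at well-separated nodes, which can be done to any required accuracy. □

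### 3.2 Rigid Blocks

We must now force all the signs in a block to flip together. For distinct points $s_1,\dots,s_L$ in a unit interval, let

$$\Pi(s)=\prod_j(s-s_j),\qquad w_j=1/\Pi'(s_j),\qquad w=\sum_jw_j\delta_{s_j}.$$

We call $w$ the *barycentric measure* of the points. It interacts very weakly with distant measures, while changing some but not all of its signs is costly.

**Lemma 3.4.** *Let $L\geqslant2$ and $z\in\{\pm1\}^L$. Let $P$ be the polynomial of degree less than $L$ with $P(s_j)=z_j$, and put $S=\sum_j|w_jP'(s_j)|$. Then:*

*(a) $w$ has order $L-1$;*

*(b) $Q_w(z)-Q_w(\mathbf 1)=\frac12\sum_jw_j^2P'(s_j)^2\geqslant S^2/(2L)$;*

*(c) $S=0$ if $z$ is constant, and $S\geqslant2$ otherwise;*

*(d) $R(s):=\sum_j(z_j-z_1)w_j/(s-s_j)$ satisfies $|R(s)|\leqslant2S$ on the complex circle $|s-s_1|=2$.*

*Proof.* Every polynomial $g$ of degree less than $L$ satisfies

$$g(s)=\sum_jw_jg(s_j)\prod_{k\ne j}(s-s_k). \tag{3.4}$$

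Comparing the coefficients of $s^{L-1}$ gives (a).

The polynomial $\big((P(s)-P(t))/(s-t)\big)^2$ has total degree at most $2L-4$. Each of its monomials therefore has degree at most $L-2$ in one of the variables. By (a), its integral against $w\otimes w$ vanishes, that is,

$$\sum_{j\ne k}w_jw_k\frac{(z_j-z_k)^2}{(s_j-s_k)^2}+\sum_jw_j^2P'(s_j)^2=0.$$

Since $z_jz_k-1=-\frac12(z_j-z_k)^2$, this is the identity in (b). The inequality follows from Cauchy-Schwarz.

By (3.4) with $g=P'$, we have $|P'|\leqslant S$ on the unit interval. If $P$ takes both values $\pm1$ there, then $S\geqslant2$. If $z$ is constant, then $P'=0$. This proves (c).

Finally, (3.4) gives $R(s)=(P(s)-z_1)/\Pi(s)$. Let $|s-s_1|=2$. Then $|s-s_k|\geqslant1\geqslant|s_1-s_k|$ for every $k$. Hence every $u$ on the segment from $s_1$ to $s$ satisfies $|u-s_k|\leqslant|s-s_k|$. Formula (3.4) now gives $|P'(u)|\leqslant S|\Pi(s)|$, and integration along the segment proves (d). □

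Let $w^a$ be the barycentric measure of the block $Y_a$. Put

$$\delta=G^{-5},\qquad\mu^a=w^a+\delta p_a,\qquad\mu=\sum_a\mu^a.$$

**Proposition 3.5.** *With $E_0=\sum_aQ_{\mu^a}(\mathbf 1)-\delta^2\sum_a\|c_a\|^2$, we have*

$$\Big|\min_zQ_\mu(z)-E_0-\delta^2\,\mathrm{OPT}\Big|\leqslant\delta^2/8.$$

*Proof.* The nodes of the blocks are at least $1/q$ apart. Thus the weights of $w^a$ have absolute values in $[1,q^{L-1}]$, and $\|w^a\|_1\leqslant G$. Writing $w=\sum_aw^a$, we obtain for every $z$

$$|Q_\mu(z)-Q_w(z)|\leqslant3m^2q^2G^{-2}\leqslant1/G. \tag{3.5}$$

By Lemmas 3.4(a) and 3.1(b), every measure $\nu$ on another block satisfies

$$|\mathcal I(w^a,\nu)|\leqslant q^{-999(L-1)}G\|\nu\|_1\leqslant G^{-400}\|\nu\|_1. \tag{3.6}$$

We first show that a minimizing $z$ is constant on every block. Let $\zeta_a$ be its sign at the first node of $Y_a$, and put $\chi^a=(z-\zeta_a)w^a$. Let $S_a$ and $R_a$ be as in Lemma 3.4. Cauchy's formula on the two circles from Lemma 3.4(d) gives

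$$|\mathcal I(\chi^a,\chi^b)|=\left|\frac1{(2\pi \mathrm i)^2}\oint\!\!\oint\frac{R_a(s)R_b(t)}{(s-t)^2}\,ds\,dt\right|\leqslant\frac{16S_aS_b}{(2q^{999}-4)^2}\leqslant\frac{S_aS_b}{4mL}.$$

The sum of these bounds over $a\neq b$ is at most $\sum_aS_a^2/(4L)$. By (3.6), $\mathcal I(zw^a,zw^b)$ differs from $\mathcal I(\chi^a,\chi^b)$ by at most $3G^{-399}$. Put $Q_0=\sum_aQ_{w^a}(\mathbf 1)$. Lemma 3.4(b) and (3.5) yield

$$Q_\mu(z)\geqslant Q_0+\frac1{4L}\sum_aS_a^2-\frac2G.$$

If $z$ is not constant on some block, the right side is at least $Q_0+1/L-2/G$. If $z$ is constant on all blocks, (3.5) and (3.6) give $Q_\mu(z)\leqslant Q_0+2/G$. Since $G>4L$, every minimizer is of the second kind.

For such a sign vector,

$$Q_\mu(z)=\sum_aQ_{\mu^a}(\mathbf 1)+\sum_{a\ne b}\zeta_a\zeta_b\,\mathcal I(\mu^a,\mu^b).$$

By (3.6) and Proposition 3.3, $|\mathcal I(\mu^a,\mu^b)-\delta^2c_a^\top c_b|\leqslant2\delta^2q^{-2}$. The total error is at most $2m^2\delta^2/q^2\leqslant\delta^2/8$. □

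### 3.3 The Lower Bound

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [10]: satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$.

**Theorem 3.6.** *Consider (1.1) in one dimension, with real $x$ and either the Fourier or the sine matrix. Solving instances of precision $B$ is NP-hard. Under ETH, for no $\gamma\in(0,2)$ can they be solved in time $n^{O(B^{2-\gamma})}$.*

*Proof.* We first reduce (3.1) to (1.1). Put $y_j=|\mu_j|/\omega_j$ on the blocks and $y_j=0$ elsewhere. By Lemma 2.1(b), $1\leqslant\|y\|\leqslant2mqG\leqslant G^2$. The real vectors with $|x|=y$ are exactly those of the form $x_j=(-1)^jz_j\mu_j/\omega_j$. For them, (2.1) gives

$$x^\top Kx=\sum_jK_{jj}y_j^2+Q_\mu(z).$$

Apply Lemma 2.2 with $\alpha=y/\|y\|$ and $\beta=G^{61}$. Let $\tau=\delta^2/\|y\|^2\geqslant G^{-14}$. Since $n\leqslant G$, the error in that lemma is at most $150G^{-15}\leqslant\tau/8$. Proposition 3.5 now gives

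$$|2f_{\min}-E-\tau\,\mathrm{OPT}|\leqslant\tau/4,\qquad E=c_0+\frac{E_0+\sum_jK_{jj}y_j^2}{\|y\|^2}.$$

This instance has precision

$$B=\lceil62\log_2G\rceil=O(m^{2/H}r\log(mr)). \tag{3.7}$$

For fixed $H$, its data and sufficiently accurate values of $E$ and $\tau$ are computable in polynomial time. Solving it therefore determines the integer $\mathrm{OPT}$.

Next take a formula with $s$ clauses of three literals each. Introduce a sign for every variable, a sign $\zeta_0$ that stands for "true", and two slack signs $\eta,\eta'$ for every clause. For a clause whose literals have signs $\lambda_1,\lambda_2,\lambda_3$, write

$$\lambda_1+\lambda_2+\lambda_3+\eta+\eta'-\zeta_0=0.$$

The slack signs can solve this equation exactly when some $\lambda_i$ equals $\zeta_0$. We obtain $s$ equations in $m\leqslant5s+1$ signs, solvable exactly when the formula is satisfiable.

Let $g=\lceil\sqrt s\rceil$. Split the equations into at most $g$ groups of size at most $g$, and add those of each group with weights $1,8,8^2,\dots$. Each left side has absolute value at most 6, so such a sum vanishes only if all its terms do. The coefficients are at most $8^g$ in absolute value. After padding with zeros, this is an instance of (3.1) with $r=3g$, and $\mathrm{OPT}=0$ exactly when the formula is satisfiable. Taking $H=1$ proves NP-hardness.

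For general fixed $H$, we have $n=s^{O(1)}$, and (3.7) gives $B=O(s^{1/2+2/H}\log s)$. If $H>8/\gamma$, then

$$B^{2-\gamma}\log n=O\big(s^{1-\gamma/2+4/H}\log^3s\big)=o(s).$$

Time $n^{O(B^{2-\gamma})}$ would therefore contradict ETH. □

In particular, under ETH no algorithm computes $f_{\min}$ within $\epsilon$ in time polynomial in $n$, $\beta$, $\|v\|_\infty$ and $1/\epsilon$, since this would be time $2^{O(B)}$.

### 3.4 A Matching Algorithm

**Theorem 3.7.** *In the setting of Theorem 3.6, every instance of precision $B$ can be solved deterministically in time $n^{O(B^2)}$.*

*Proof.* Take $\sigma=1$ and an integer $P\geqslant B$. We first approximate the submatrix $K^{(j)}=(K_{ik})_{i\leqslant j<k}$ by a matrix of low rank. Group the indices $i\leqslant j$ according to the integer $s$ with $2^s\leqslant t_{j+1}-t_i<2^{s+1}$. By Lemma 2.1(a), there are $O(\log n)$ nonempty groups.

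For such a group put $\rho=2^{s-1}\geqslant1/(4n)$ and $c=t_{j+1}-3\rho$. Then $|t_i-c|\leqslant\rho$ and $t_k-c\geqslant3\rho$ for $k>j$. Truncate

$$\frac1{(t_k-t_i)^2}=\sum_{l\geqslant0}\Big(\frac{t_i-c}\rho\Big)^l\,\frac{(l+1)\rho^l}{(t_k-c)^{l+2}}$$

after $P$ terms. By (2.1), $K^{(j)}=U^\top W$ up to an entrywise error $n^{O(1)}2^{-P}$. Here $U$ and $W$ have $O(P\log n)$ rows and entries bounded by $n^{O(1)}$.

Let $\eta=2^{-3B-8}$. Call $x\in(\eta\mathbb Z)^n$ *admissible* if $1-2n\eta\leqslant\|x\|^2\leqslant1$. Rounding a minimizer toward zero gives an admissible vector, and normalizing an admissible vector gives a feasible one. Both operations move the vector by at most $2n\eta$. Since $f$ is $2^{B+3}$-Lipschitz on the unit ball, the least admissible value $\hat f$ is within $2^{-B-4}$ of $f_{\min}$.

A *prefix* is a vector $p\in(\eta\mathbb Z)^j$ with $\|p\|\leqslant1$. Its *label* consists of the exact value of $\|p\|^2$ and a vector of multiples of $2^{-P}$ that is entrywise within $2^{-P}$ of $Up$. For $j=n$ the second part is empty. There are $2^{O(P^2\log n)}$ possible labels.

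Start from the empty prefix. At stage $j$, extend every retained prefix by one coordinate in all possible ways. For each label, retain one prefix with the least value of $f(p,0)$, computed within $2^{-P}$.

Prefixes with equal labels have the same admissible completions $u$. Moreover,

$$f(p,u)=f(p,0)+f(0,u)+p^\top K^{(j)}u,$$

and their last terms differ by at most $n^{O(1)}2^{-P}$. By induction, after stage $j$ some retained prefix has an admissible completion of value at most $\hat f+jn^{O(1)}2^{-P}$. As $n\leqslant2^B$, a choice $P=O(B)$ makes the final error at most $2^{-B-1}$. We output the least computed value of a retained admissible vector. The running time is $2^{O(B^2\log n)}$. □

For $B=O(\log n)$ this is time $2^{O(\log^3n)}$. Hence Theorem 3.6 cannot be improved to strong NP-hardness unless every problem in NP has a quasi-polynomial algorithm.

## 4 The Problem in Two and Three Dimensions

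In higher dimensions, two grid points interact only if they lie on a common grid line. This permits a direct encoding of a graph.

**Theorem 4.1.** *Let $d\in\{2,3\}$. For either pseudospectral method, and for either real or complex $x$, solving (1.1) is NP-hard even when $B=O(\log n)$.*

*Proof.* We describe the construction for $d=2$. For $d=3$ we place it in one grid plane, which only adds a constant to the diagonal of the relevant submatrix. After the substitution $x_{jk}\mapsto(-1)^{j+k}x_{jk}$, the couplings along each row and column are positive. They are the absolute values $\kappa_{jk}\in[n^{-4},\pi^2]$ of the entries in (2.1).

Take a graph with vertices $1,\dots,N$, and number its edges $N+1,\dots,N+M$. Let $n$ be the least even integer that exceeds both $N+M$ and a sufficiently large absolute constant. Put $\epsilon=n^{-20}$. Set $y_{aa}=1$ for each vertex $a$. For the edge numbered $l$ with endpoints $a,b$, set

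$$y_{al}=y_{bl}=\epsilon/\sqrt{\kappa_{ab}}\in[\epsilon/\pi,\epsilon n^2].$$

All other amplitudes are zero.

If $|x|=y$, write $x_{aa}=\zeta_a$ and $x_{al}=-y_{al}z_{al}$, where $|\zeta_a|=|z_{al}|=1$. Up to an explicit constant, $x^*Kx$ equals

$$\sum_{a\in l}\kappa_{al}y_{al}|z_{al}-\zeta_a|^2+\Phi(z),$$

where the sum runs over incident vertex-edge pairs and $\Phi$ collects the couplings among the at most $2n$ small entries. If $z_{al}=\zeta_a$ for all incident pairs, the sum vanishes. In that case $\Phi$ equals an explicit constant plus $2\epsilon^2\sum_{\{a,b\}}\mathrm{Re}(\bar\zeta_a\zeta_b)$, summed over the edges.

In general, let $u=\max|z_{al}-\zeta_a|$. The first sum is at least $\epsilon u^2/(\pi n^4)$, while $\Phi$ differs from the value just described by at most $80n^6\epsilon^2u$. The net gain is at most $O(n^{16}\epsilon^3)$. Therefore, for an explicit constant $E_1$,

$$e(y)=E_1+2\epsilon^2\big(\Theta+O(n^{-4})\big),\qquad\Theta:=\min_{|\zeta_a|=1}\sum_{\{a,b\}}\mathrm{Re}(\bar\zeta_a\zeta_b).$$

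We have $\|y\|^2\leqslant2n$. Lemma 2.2 with $\alpha=y/\|y\|$ and $\beta=n^{200}$ gives an instance of precision $\lceil201\log_2n\rceil$ whose solution determines $\Theta$ within $O(n^{-4})$.

In the real case, $(M-\Theta)/2$ is the size of a maximum cut, which is NP-hard to compute [17].

In the complex case we reduce from 3-colourability [17]. Take a connected graph with $N_0$ vertices and $M_0$ edges. Complete each edge to a triangle with a new vertex, and apply the construction to the enlarged graph. The $M_0$ new triangles partition its edges, so

$$2\Theta+3M_0=\min_\zeta\sum_{\{a,b,c\}}|\zeta_a+\zeta_b+\zeta_c|^2,$$

where the sum runs over these triangles. If the original graph is 3-colourable, cube roots of unity make this zero.

Conversely, suppose that the minimum is less than $(10N_0)^{-2}$. For each original edge, the angle $\theta\in[0,\pi]$ between its two phases satisfies $|2\cos(\theta/2)-1|<1/(10N_0)$. Hence $|\theta-2\pi/3|<1/(4N_0)$. Rotate all phases so that one original vertex has phase 1. Following a spanning tree, we find that every original vertex has its phase within angle $1/4$ of a cube root of unity. Adjacent vertices have different nearest roots, which gives a 3-colouring. Accuracy $O(n^{-4})$ distinguishes the two cases. □

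## Conclusions

The NP-hardness theorem of Hu, Jiang, Liu and Wen extends to the actual pseudospectral discretizations of a non-rotating condensate, although their relaxation is exact for second-order finite differences. For real wave functions in one dimension, time $n^{O(B^2)}$ suffices, and the exponent 2 is optimal under ETH. In dimensions two and three the problem is strongly NP-hard.

Our hard instances use large values of $\beta$ and potentials that depend on the grid, so they do not imply hardness for a fixed smooth trap under mesh refinement. We have not settled the complex problem in one dimension, nor whether the factor $\log n$ in the exponent $B^2\log n$ is needed.
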